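\documentclass{amsart}
\usepackage{amssymb}

\newcommand{\re}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Flat}{Flat}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{alg}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Gaussian Mixture Models and Moments of Order Four]
{Learning General Gaussian Mixture Models from Moments of Order Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
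We study the method of moments for Gaussian mixture models whose covariance
matrices are unknown and unstructured. We show that moments of order at most
four are enough, and that no lower order is. For $r$ components in dimension
$d\ge 22$, these moments determine a generic mixture if and only if $r\le d+1$.
We use tensor scaling to recover the mixture from them in polynomial time when
$r$ is at most about $d/3$. The algorithm works under an explicit rank condition
and needs no separation. In the smoothed model it needs polynomially many
samples. The algorithm of Ge, Huang and Kakade for that model uses moments of
order six and allows $O(\sqrt d)$ components.
\end{abstract}

\maketitle

\section{Introduction}

Let $y\in\re^d$ be a random vector with the distribution
\[
\omega_1\cN(\mu_1,\Sigma_1)+\cdots+\omega_r\cN(\mu_r,\Sigma_r),\qquad r\ge 2.
\]
The weights $\omega_i$ are positive and sum to one, and the covariance matrices
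$\Sigma_i$ are positive definite. The learning problem is to estimate all
$\omega_i,\mu_i,\Sigma_i$ from independent samples of $y$. The method of moments
does this through the tensors $M_j:=\bE[y^{\otimes j}]$. The size of $M_j$ and
the cost of estimating it grow quickly with $j$. A basic question is therefore
how low the order can be, and how many components can be recovered at that order.

We view $M_j$ as the polynomial $M_j(x)=\bE(x^Ty)^j$. In terms of the forms
\[
\ell_i(x):=\mu_i^Tx,\qquad s_i(x):=x^T(\Sigma_i+\mu_i\mu_i^T)x,
\]
the moments of a univariate normal distribution give
\begin{equation}\label{eq:mom}
\begin{aligned}
M_1&=\sum_{i=1}^r\omega_i\ell_i, &\qquad
M_3&=\sum_{i=1}^r\omega_i(3\ell_is_i-2\ell_i^3),\\
M_2&=\sum_{i=1}^r\omega_is_i, &
M_4&=\sum_{i=1}^r\omega_i(3s_i^2-2\ell_i^4).
\end{aligned}
\end{equation}
Diagonal covariance matrices affect only the entries of $M_3$ with a repeated
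label. Guo, Nie and Yang \cite{GNY} decompose $\sum_i\omega_i\mu_i^{\otimes3}$
from the other entries, and so learn generic diagonal mixtures with
$r\le d/2-1$. They end by asking what can be done for covariance matrices that
are not diagonal.

General covariance matrices affect every entry of $M_3$. There is still a useful
pattern, but it appears in an unknown basis. Call
\[
B:=\spn\{\mu_i-\mu_j:\ 1\le i,j\le r\}
\]
the \emph{mean space}, and translate $y$ so that $M_1=0$. Then every $\ell_i$
vanishes on $B^\perp$, and so does $M_3$. In a basis adapted to $B$, the tensor
$M_3$ has a large zero block, and the tensors $\sum_i\omega_i\mu_i^{\otimes j}$
occupy one small corner. We show that the entries of $M_3$ and $M_4$ outside this
corner determine the contribution of the covariance matrices to the corner.
After it is subtracted, an ordinary tensor decomposition remains.

The main task is thus to find $B$, that is, to find a linear subspace of
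codimension $r-1$ on a cubic hypersurface. We repeatedly shrink the direction in
which the tensor is heaviest. A determinant estimate shows that the accumulated
linear map must nearly annihilate $B$, while it shrinks most other directions by
a bounded factor.

\medskip\noindent
{\bf Related Work}\,
The method of moments goes back to Pearson \cite{Pea}. For fixed $r$, general
mixtures can be learned in polynomial time \cite{BS,MV}, but in the worst case
the number of samples must be exponential in $r$ \cite{MV}. Efficient parameter
recovery for growing $r$ therefore needs some nondegeneracy. Hsu and Kakade
\cite{HK} treat spherical components with linearly independent means, using
order three. For diagonal components we refer to \cite{BCMV,GNY,GNY2}.

The closest work is by Ge, Huang and Kakade \cite{GHK}. They learn mixtures with
general covariance matrices in a smoothed model, where arbitrary parameters
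receive a small random perturbation. They need moments up to order six and
$r=O(\sqrt d)$, and they suggest that higher moments should allow
$r\approx d^{1-\delta}$. For zero means, Garg, Kayal and Saha \cite{GKS} recover
polynomially many generic components from exact moments of large constant order.
Bafna, Hsieh, Kothari and Xu \cite{BHKX} reach $d/\mathrm{polylog}(d)$ zero mean
components at order six, with polynomial stability for fully random parameters.
The noise tolerant framework of \cite{CGKMS} relies, for smoothed Gaussian
mixtures, on conjectured singular value bounds; see also the corrected version
of \cite{BEGSSV}. For general covariance matrices, all these algorithms use
moments of order at least six.

On the algebraic side, Am\'endola, Ranestad and Sturmfels \cite{ARS} show that
third order moment varieties are defective, and they find defects at order four
by computation. Taveira Blomenhofer \cite{TB} proves generic identifiability at
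order six. He also observes that $M_4$ has infinitely many representations as
soon as $r\ge2$. We will see that the lower moments remove this ambiguity exactly
when $r\le d+1$.

Our scaling step draws on invariant theory. Tensors of small slice rank can be
driven to zero by maps of determinant one \cite{BCCGNSU}, and tensor scaling
algorithms detect this \cite{BGOWW}. Scaling is connected with hidden subspaces
for point sets in \cite{HM} and for matrix spaces in \cite{FSG}. The plan of
first finding a span of covariance matrices and then solving linear equations in
$M_4$ is from \cite{GHK}. The last eigenvalue step is standard \cite{HK,Nie}.

\medskip\noindent
{\bf Contributions}\,
We call a mixture \emph{nondegenerate} if its means are affinely independent and
\begin{equation}\label{eq:nondeg}
\rank\Big(\Pi\sum_{i=1}^r c_i\Sigma_i\,\Pi\Big)>2(r-1)
\quad\text{whenever } c\neq0,\ \sum_{i=1}^rc_i=0,
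\end{equation}
where $\Pi$ is the orthogonal projector onto $B^\perp$. This holds generically
when $3r+\sqrt{2r}\le d$. We prove the following results.
\begin{enumerate}
\item A nondegenerate mixture is determined by $M_1,\ldots,M_4$
(Theorem~\ref{thm:unique}). It can be recovered from them in polynomial time,
with an error that is linear in the error of the moments
(Theorem~\ref{thm:main}).
\item For each fixed $\eta>0$, smoothed mixtures with $r\le(1/3-\eta)d$ are
learned from their first four sample moments, with polynomial time and sample
size (Theorem~\ref{thm:smooth}).
\item If the samples are reweighted, a rank condition on the covariance matrices
alone gives polynomial time learning. The means may then be arbitrary
(Theorem~\ref{thm:tilt}).
\item Order three does not determine any mixture with two distinct means
(Proposition~\ref{prop:three}). For $d\ge22$, order four determines a generic
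mixture if and only if $r\le d+1$ (Theorem~\ref{thm:sharp}).
\end{enumerate}
So the algorithm uses the least possible order, and its number of components is
within a factor $3+o(1)$ of what any method can achieve at that order.

Section~\ref{sc:pre} fixes notation and a quantitative form of
\eqref{eq:nondeg}. Section~\ref{sc:dec} recovers the mixture when $B$ is known.
Section~\ref{sc:scale} computes $B$ and bounds the errors.
Section~\ref{sc:learn} proves the learning theorems. Section~\ref{sc:limit}
finds the limits of orders three and four, and Section~\ref{sc:con} lists open
questions.

\section{Preliminary}\label{sc:pre}

\subsection*{Notation}
We put $k:=r-1$ and $[n]:=\{1,\ldots,n\}$. The Euclidean norm of the entries of
a vector, matrix or tensor is $\|\cdot\|$. The spectral norm is $\|\cdot\|_2$,
and $\sigma_j$ is the $j$th largest singular value. The orthogonal projector
onto a subspace $E$ is $\Pi_E$, so $\Pi=\Pi_{B^\perp}$. A symmetric tensor $T$ is
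identified with its multilinear form and with the polynomial
$T(x):=T(x,\ldots,x)$. For a tensor of order three, $\Flat(T)$ is the matrix with
entries $T_{ijl}$, row label $i$ and column label $(j,l)$. A matrix $H$ acts by
\[
(H\cdot T)(x_1,x_2,x_3):=T(H^Tx_1,H^Tx_2,H^Tx_3).
\]
If $\|H\|_2\le1$, then $\|H\cdot T\|\le\|T\|$. Generic means outside a set of
Lebesgue measure zero. Mixtures are compared up to relabeling of their
components. All constants in $O(\cdot)$ are absolute. Running times count real
arithmetic operations, evaluations of $\exp$ and $\log$, and singular value or
symmetric eigenvalue decompositions of polynomial size.

If $A$ is a symmetric operator on a Euclidean space and $E$ has codimension at
most $k$ in that space, then $A-\Pi_EA\Pi_E$ has rank at most $2k$. Hence
\begin{equation}\label{eq:compress}
\sigma_j(\Pi_EA\Pi_E)\ge\sigma_{j+2k}(A).
\end{equation}

\subsection*{Cumulants}
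Let $K_1:=M_1$ and $\bar y:=y-M_1$. The next three cumulants are
\[
K_2(x):=\bE(x^T\bar y)^2,\quad K_3(x):=\bE(x^T\bar y)^3,\quad
K_4(x):=\bE(x^T\bar y)^4-3K_2(x)^2.
\]
They are polynomials of degree at most four in $M_1,\ldots,M_4$. Put
\[
a_i:=\mu_i-M_1\in B,\qquad \Delta_i:=\Sigma_i+a_ia_i^T-K_2 .
\]
Then $\sum_i\omega_ia_i=0$ and $\sum_i\omega_i\Delta_i=0$. Applying
\eqref{eq:mom} to $\bar y$ gives
\begin{equation}\label{eq:cum}
\begin{aligned}
K_3(x)&=\sum_{i=1}^r\omega_i\big(3(a_i^Tx)\Delta_i(x)-2(a_i^Tx)^3\big),\\
K_4(x)&=\sum_{i=1}^r\omega_i\big(3\Delta_i(x)^2-2(a_i^Tx)^4\big).
\end{aligned}
\end{equation}
In particular $K_3$ vanishes on $B^\perp$. For $b\in B$, let $T_b$ be the
restriction of the bilinear form $K_3(b,\cdot,\cdot)$ to $B^\perp$. By
\eqref{eq:cum},
\begin{equation}\label{eq:Tb}
T_b=\Pi\sum_{i=1}^rc_i\Sigma_i\,\Pi,\qquad c_i=\omega_ia_i^Tb,\qquad
\sum_{i=1}^r c_i=0.
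\end{equation}
If the means are affinely independent, then $b\mapsto c$ is a bijection from $B$
onto the hyperplane $\sum_ic_i=0$. In that case \eqref{eq:nondeg} says that
$\rank T_b>2k$ for all $b\ne0$.

\begin{definition}\label{def:reg}
Let $\cC:=\{c\in\re^r:\sum_ic_i=0,\ \|c\|=1\}$. For an integer $p$ with
$2k<p\le d-k$ and a number $\kappa\ge d$, a mixture is
\emph{$(p,\kappa)$-regular} if
\begin{itemize}
\item[(i)] $\omega_i\ge1/\kappa$, $\|\mu_i\|\le\kappa$ and
$\|\Sigma_i\|\le\kappa$ for all $i$;
\item[(ii)] $\|\sum_ic_i\mu_i\|\ge1/\kappa$ for all $c\in\cC$;
\item[(iii)] $\sigma_p(\Pi\sum_ic_i\Sigma_i\,\Pi)\ge1/\kappa$ for all $c\in\cC$.
\end{itemize}
We write $\chi:=p/(p-2k)$.
\end{definition}

By compactness of $\cC$, a mixture is nondegenerate if and only if it is
$(2k+1,\kappa)$-regular for some $\kappa$. Since $\kappa\ge d\ge4$, factors that
are polynomial in $d$ can be absorbed into $\kappa^{O(1)}$. Regularity is
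preserved when $\kappa$ increases.

\begin{lemma}\label{lem:basic}
For a $(p,\kappa)$-regular mixture and $\Lambda:=\kappa^5$, we have
$\|K_3\|\le\Lambda$, and every $b\in B$ satisfies
\[
\sum_{i=1}^r\omega_i(a_i^Tb)^2\ge\|b\|^2/\Lambda,\qquad
\sigma_p(T_b)\ge\|b\|/\Lambda .
\]
\end{lemma}
\begin{proof}
Since $K_3(x)=\sum_i\omega_i((a_i^Tx)^3+3(a_i^Tx)x^T\Sigma_ix)$, we have
$\|K_3\|\le8\kappa^3+6\kappa^2\le\Lambda$. By (ii), we can write
$b=\sum_ic_i'a_i$ with $\sum_ic'_i=0$ and $\|c'\|\le\kappa\|b\|$. Taking the
inner product with $b$ and using Cauchy--Schwarz gives
$\sum_i(a_i^Tb)^2\ge\|b\|^2/\kappa^2$. With (i), this proves the first
inequality. It also shows that the vector $c$ in \eqref{eq:Tb} has norm at least
$\|b\|/\kappa^2$, so (iii) gives the second.
\end{proof}

\section{Tensor Decomposition with a Known Mean Space}\label{sc:dec}

In this section the mixture is nondegenerate and $B$ is given. We choose
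orthonormal coordinates with $B=\spn\{e_1,\ldots,e_k\}$, identify $B$ with
$\re^k$, and write $x=u+z$ with $u\in B$ and $z\in B^\perp$. The weights and
means will be read from
\[
C:=\sum_{i=1}^r\omega_ia_ia_i^T\succ0,\qquad
\cF:=\sum_{i=1}^r\omega_ia_i^{\otimes3}.
\]
Neither is observed, so we first compute them.

The vectors $o_i:=\sqrt{\omega_i}\,(1,C^{-1/2}a_i)\in\re^r$ satisfy
$\sum_io_io_i^T=I_r$. There are exactly $r$ of them, so they are orthonormal.
Equivalently,
\begin{equation}\label{eq:orth}
\omega_j(1+a_i^TC^{-1}a_j)=\delta_{ij}.
\end{equation}
Define two vectors of $k$ quadratic forms by
\[
P(x):=\sum_{j=1}^r\omega_j\Delta_j(x)\,a_j,\qquad D(x):=C^{-1}P(x).
\]
From \eqref{eq:orth} and $\sum_j\omega_j\Delta_j=0$ we get
$\Delta_i=a_i^TD$. Therefore \eqref{eq:cum} becomes
\[
K_3(x)=3u^TP(x)-2\cF(u),\qquad
K_4(x)=3D(x)^TCD(x)-2\sum_{i=1}^r\omega_i(a_i^Tu)^4 .
\]
Now pass to multilinear forms. The last term in each identity disappears as soon
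as one argument lies in $B^\perp$. This gives the following identities in $z$
and $u$:
\begin{align}
P_j(z)&=K_3(e_j,z,z), && j\in[k],\label{eq:s1}\\
3P(z)^TD(e_j,z)&=K_4(e_j,z,z,z), && j\in[d],\label{eq:s2}\\
C^{-1}P(z)&=D(z),\label{eq:s3}\\
P(z)^TD(e_j,e_l)&=K_4(e_j,e_l,z,z)-2D(e_j,z)^TCD(e_l,z), && j,l\in[k],
\label{eq:s4}\\
2\cF(u)&=3u^TCD(u)-K_3(u).\label{eq:s5}
\end{align}
The first one gives $P$ on $B^\perp$. The next three are linear systems, in turn,
for the linear forms $D(e_j,z)$, the matrix $C^{-1}$, and the vectors
$D(e_j,e_l)$. Their solutions give all of $D$, and then \eqref{eq:s5} gives
$\cF$. The three systems are well conditioned.

\begin{lemma}\label{lem:lin}
Let the mixture be $(p,\kappa)$-regular and $\Lambda=\kappa^5$. For $b\in\re^k$
and a linear map $L:B^\perp\to\re^k$, the forms $Q(z):=P(z)^Tb$ and
$R(z):=P(z)^TLz$ on $B^\perp$ satisfy
\[
\|Q\|\ge\|b\|/\Lambda,\qquad \|R\|\ge\|L\|_2/(3\Lambda).
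\]
\end{lemma}
\begin{proof}
By \eqref{eq:s1} we have $Q=T_b$, so Lemma~\ref{lem:basic} gives the first bound.
Take a singular value decomposition $L=\sum_{j=1}^k\lambda_jb_jw_j^T$ with
$\lambda_1=\|L\|_2$. Then $R(z)=\sum_j\lambda_j(w_j^Tz)T_{b_j}(z)$. Let $E$ be
the orthogonal complement of $w_1,\ldots,w_k$ in $B^\perp$. For $z,z'\in E$,
\[
3R(w_1,z,z')=\lambda_1T_{b_1}(z,z').
\]
By \eqref{eq:compress},
$3\|R\|\ge\lambda_1\sigma_{2k+1}(T_{b_1})\ge\lambda_1/\Lambda$.
\end{proof}

Once $C$ and $\cF$ are known, we can form, for $\xi\in\re^k$, the matrix
\begin{equation}\label{eq:N}
N(\xi):=\begin{bmatrix}0&\xi^TC^{1/2}\\
C^{1/2}\xi&C^{-1/2}\cF(\xi,\cdot,\cdot)C^{-1/2}\end{bmatrix}
=\sum_{i=1}^r(\xi^Ta_i)\,o_io_i^T .
\end{equation}
For generic $\xi$ its eigenvalues are distinct, and its unit eigenvectors are
$\pm o_i$.

\begin{alg}\label{alg:dec} (Decomposition with a known mean space.)
\begin{itemize}
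\item[Input:] The space $B$ and the cumulants $K_1,\ldots,K_4$, exact or
approximate.
\item[1.] Pass to orthonormal coordinates adapted to $B$, and read $P(z)$ from
\eqref{eq:s1}.
\item[2.] Solve \eqref{eq:s2}, \eqref{eq:s3} and \eqref{eq:s4} in this order by
linear least squares. After each solve, symmetrize the matrices that should be
symmetric.
\item[3.] Compute $\cF$ by \eqref{eq:s5}. Draw $\xi\sim\cN(0,I_k)$ and compute
the unit eigenvectors $(t_i,v_i)\in\re\times\re^k$ of $N(\xi)$, with $t_i>0$.
\item[4.] Put $\omega_i:=t_i^2$, $a_i:=C^{1/2}v_i/t_i$, $\mu_i:=K_1+a_i$ and
$\Sigma_i:=K_2+a_i^TD-a_ia_i^T$.
\item[Output:] The parameters $(\omega_i,\mu_i,\Sigma_i)$, in the original
coordinates.
\end{itemize}
\end{alg}

\begin{theorem}\label{thm:unique}
For a nondegenerate mixture and exact input, Algorithm~\ref{alg:dec} returns the
parameters with probability one. No other mixture with at most $r$ components
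has the same moments $M_1,\ldots,M_4$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:lin}, each system in Step~2 has only the true solution. So
$C,D,\cF$ are correct, and the first claim follows from \eqref{eq:N}.

Let a second mixture have the same moments and the mean space $B'$, where
$\dim B'\le k$. Then $K_3$ vanishes on $B'^\perp$. Take $v\in B'^\perp$ and put
$b:=\Pi_Bv$. For $z,z'\in B^\perp\cap B'^\perp$ we have
$T_b(z,z')=K_3(v,z,z')=0$. This intersection has codimension at most $k$ in
$B^\perp$, so $\rank T_b\le2k$, and hence $b=0$. Thus $B'=B$. The second mixture
therefore has $r$ affinely independent means. It has the same matrices $T_b$, so
it is nondegenerate. Both mixtures are then the output of
Algorithm~\ref{alg:dec} on the same input.
\end{proof}

\begin{example}
Let $d=4$, $r=2$ and $x=(u,z_1,z_2,z_3)$. Take $\omega=(1/5,4/5)$, $\mu_1=2e_1$,
$\mu_2=-e_1/2$, $\Sigma_2=2I$ and
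$x^T(\Sigma_1-\Sigma_2)x=\frac52(\|z\|^2+2uz_1)$. Then
\begin{align*}
K_3&=3u\|z\|^2+6u^2z_1+\tfrac32u^3,\\
K_4&=3\|z\|^4+12uz_1\|z\|^2+u^2(12z_1^2+9\|z\|^2)+18u^3z_1+\tfrac14u^4 .
\end{align*}
Step~1 gives $P(z)=\|z\|^2$. Step~2 gives $C=1$ and
$D=\|z\|^2+2uz_1+\frac32u^2$. Hence $\cF=\frac32u^3$. The matrix $N(1)$ has the
eigenvectors $(1,2)/\sqrt5$ and $(2,-1)/\sqrt5$, which return the weights
$1/5,4/5$ and the means $2,-1/2$.
\end{example}

\section{Tensor Scaling and Stability Analysis}\label{sc:scale}

We now compute $B$ from an approximation of $K_3$. The idea is to compare two
ways of making the tensor small. Shrinking $B$ by a factor $\eps$ reduces the
tensor to size about $\eps$, and this map has determinant $\eps^k$. To get the
same effect inside $B^\perp$, one has to shrink quadratic forms of rank $p$,
which needs a determinant as small as $\eps^{p/2}$. Since $p>2k$, the first way
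loses less volume. A greedy method loses about as little as the first way, and
this forces it to shrink $B$.

\begin{alg}\label{alg:scale} (Computing the mean space.)
\begin{itemize}
\item[Input:] A symmetric tensor $\widehat T$ of order three, an integer $k$, and
$0<\eps\le1/2$.
\item[1.] Put $H:=I_d$ and $\gamma:=1/(12\log(1/\eps))$.
\item[2.] While $\|H\cdot\widehat T\|>2\eps$, compute a leading unit left
singular vector $v$ of $\Flat(H\cdot\widehat T)$, and replace $H$ by
$(I-(1-e^{-\gamma})vv^T)H$.
\item[3.] Let the columns of $W$ be the $d-2k$ leading right singular vectors of
$H$, and put $\widehat F:=\Flat(\widehat T)(W\otimes W)$.
\item[Output:] The span $\widehat B$ of the $k$ leading left singular vectors of
$\widehat F$.
\end{itemize}
\end{alg}

\begin{theorem}\label{thm:scale}
Let $T$ be a symmetric tensor of order three that vanishes on $B^\perp$, where
$\dim B=k$. Let $T_b$ be the restriction of $T(b,\cdot,\cdot)$ to $B^\perp$.
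Suppose that $2k<p\le d-k$, $\Lambda\ge2$, and
\[
\|T\|\le\Lambda,\qquad \sigma_p(T_b)\ge\|b\|/\Lambda\quad(b\in B),\qquad
\|\widehat T-T\|\le\eps\le1/\Lambda .
\]
Then Algorithm~\ref{alg:scale} makes $O(k\log^2(1/\eps))$ updates, and
\[
\|\Pi_{\widehat B}-\Pi_B\|_2\le56\Lambda^3\Gamma^2\eps,\qquad
\text{where }\Gamma:=(24\Lambda^2)^{\chi},\quad \chi=\frac p{p-2k}.
\]
\end{theorem}
\begin{proof}
The matrix $H$ is always invertible, and $\|H\|_2\le1$.

\emph{The determinant is large.}
Consider one update. Put $\cA:=H\cdot\widehat T$ and
$\Phi:=\|\cA\|^2-\eps^2$. The tensor $H\cdot T$ vanishes on $(HB)^\perp$, so the
restriction of $\cA$ to this space has norm at most $\eps$. Take an orthonormal
basis whose first $k$ vectors $f_1,\ldots,f_k$ span $HB$. Every entry outside that
restriction has a label in $[k]$. By symmetry and the choice of $v$,
\[
\Phi\le3\sum_{j=1}^k\|\cA(f_j,\cdot,\cdot)\|^2\le3k\|\cA(v,\cdot,\cdot)\|^2 .
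\]
Next take an orthonormal basis containing $v$. Let $n_j$ be the sum of squares
of the entries of $\cA$ in which $v$ occurs exactly $j$ times. Then
$\|\cA(v,\cdot,\cdot)\|^2=\frac13\sum_jjn_j$. By concavity, the update decreases
$\Phi$ by
\[
\sum_{j=0}^3(1-e^{-2j\gamma})n_j\ge(1-e^{-6\gamma})\|\cA(v,\cdot,\cdot)\|^2
\ge\frac{2\gamma(1-3\gamma)}k\,\Phi .
\]
At the start $\Phi\le3\Lambda^2$, and before every update $\Phi>3\eps^2$. So if an
$n$th update is made, then $(n-1)\gamma(1-3\gamma)\le k\log(\Lambda/\eps)$.
We have $\gamma\le1/6$, hence $(1-3\gamma)^{-1}\le1+6\gamma$. Also
$6\gamma\log(\Lambda/\eps)\le1$. It follows that
\[
n\gamma\le k\log(\Lambda/\eps)+2k .
\]
This bounds the number of updates. Each update multiplies $\det H$ by
$e^{-\gamma}$, so the final matrix satisfies
\begin{equation}\label{eq:det}
|\det H|\ge\Big(\frac{\eps}{8\Lambda}\Big)^k,\qquad \|H\cdot T\|\le3\eps .
\end{equation}

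\emph{The matrix $H$ nearly annihilates $B$.}
Multiplying $H$ on the left by an orthogonal matrix changes neither
\eqref{eq:det} nor the singular values and right singular vectors. So we may
assume $HB=B$. With respect to $B\oplus B^\perp$, write
\[
H=\begin{bmatrix}H_1&*\\0&H_2\end{bmatrix},\qquad
\beta:=\|H_1\|_2,\qquad \tau:=|\det H_2| .
\]
Choose a unit vector $b_0\in B$ such that $b:=H_1^Tb_0$ has norm $\beta$. Since
$T$ vanishes on $B^\perp$, the restriction of $(H\cdot T)(b_0,\cdot,\cdot)$ to
$B^\perp$ is $X:=H_2T_bH_2^T$. Hence $\|X\|_2\le3\eps$.

The product of the $p$ largest singular values is submultiplicative, because it
is the spectral norm of the $p$th exterior power. For $H_2^{-1}$ this product is
at most $1/\tau$, because all singular values of $H_2^{-1}$ are at least one.
From $T_b=H_2^{-1}XH_2^{-T}$ we obtain
\begin{equation}\label{eq:beta}
(\beta/\Lambda)^p\le\tau^{-2}(3\eps)^p .
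\end{equation}
Together with \eqref{eq:det}, this gives
\[
\Big(\frac\eps{8\Lambda}\Big)^k\le\beta^k\tau\le(3\Lambda\eps)^k\,\tau^{1-2k/p}.
\]
The powers of $\eps$ cancel, and we find $\tau\ge\Gamma^{-k}$. Now
\eqref{eq:beta} yields $\beta\le3\Lambda\Gamma\eps$. The matrix $H_2$ has size
$d-k$ and norm at most one, so $\tau\le\sigma_{d-2k}(H_2)^k$. Therefore
\[
\sigma_{d-2k}(H)\ge\sigma_{d-2k}(H_2)\ge1/\Gamma .
\]
For a unit vector $b'\in B$ we conclude that
$\|W^Tb'\|\le\Gamma\|Hb'\|\le\Gamma\beta$. Thus
\[
\|\Pi_BW\|_2\le\theta:=3\Lambda\Gamma^2\eps .
\]

\emph{Recovering $B$.}
If $\theta>1/2$, the claimed bound exceeds one and is trivial. Otherwise put
$W':=\Pi W$. Its least singular value is at least $1/2$, and its range has
codimension $k$ in $B^\perp$. The columns of $F:=\Flat(T)(W'\otimes W')$ lie in
$B$. For a unit vector $b\in B$, \eqref{eq:compress} gives
\[
\|F^Tb\|=\|W'^TT_bW'\|\ge\tfrac14\sigma_{2k+1}(T_b)\ge1/(4\Lambda).
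\]
So $F$ has range $B$ and $\sigma_k(F)\ge1/(4\Lambda)$. Moreover
$\|\widehat F-F\|\le\eps+2\Lambda\theta\le7\Lambda^2\Gamma^2\eps$. Since $F$ has
rank $k$,
\[
\sigma_k(F)\,\|(I-\Pi_{\widehat B})\Pi_B\|_2\le\|(I-\Pi_{\widehat B})F\|_2
\le\sigma_{k+1}(\widehat F)+\|\widehat F-F\|\le2\|\widehat F-F\|.
\]
For subspaces of equal dimension,
$\|(I-\Pi_{\widehat B})\Pi_B\|_2=\|\Pi_{\widehat B}-\Pi_B\|_2$. The bound follows.
\end{proof}

We also need the stability of Algorithm~\ref{alg:dec}. The \emph{error} of an
output is the largest of the numbers $|\hat\omega_i-\omega_i|$,
$\|\hat\mu_i-\mu_i\|$, $\|\widehat\Sigma_i-\Sigma_i\|$, after the best relabeling.

\begin{lemma}\label{lem:stab}
There is an absolute constant $\alpha_0$ with the following property. Suppose
that Algorithm~\ref{alg:dec} receives the exact mean space of a
$(p,\kappa)$-regular mixture, and its cumulants with errors at most
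$\eps\le\kappa^{-\alpha_0}$. Then the output has error at most
$\kappa^{\alpha_0}\eps$ with probability at least $1-1/\kappa$.
\end{lemma}
\begin{proof}
By (ii), $\|a_i-a_j\|\ge1/\kappa$ for $i\neq j$. So
$|\xi^T(a_i-a_j)|\le\kappa^{-4}$ has probability at most $\kappa^{-3}$. By a union
bound and Markov's inequality, with probability at least $1-1/\kappa$ we have
$\|\xi\|\le\kappa^2$ and all eigenvalue gaps of $N(\xi)$ exceed $\kappa^{-4}$.
Fix such a $\xi$. By Lemma~\ref{lem:basic}, the eigenvalues of $C$ lie in
$[\kappa^{-5},4\kappa^2]$. Hence all quantities in the exact run have norm
$\kappa^{O(1)}$.

The algorithm has a bounded number of consecutive stages. It suffices to check
that each stage multiplies a small error by at most $\kappa^{O(1)}$. Suppose that
$Aw=f$, that $A$ has full column rank with least singular value $s$, and that
$A,f$ are perturbed by at most $\delta\le s/2$. The least squares solution then
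satisfies
\[
\|\hat w-w\|=\|\widehat A^{+}(\hat f-\widehat Aw)\|\le2\delta(1+\|w\|)/s .
\]
By Lemma~\ref{lem:lin}, all systems in Step~2 have $s\ge\kappa^{-O(1)}$. The
inverse and the square root are $\kappa^{O(1)}$-Lipschitz on symmetric matrices
with spectrum in $[\kappa^{-6},\kappa^{6}]$. By the Davis--Kahan theorem
\cite{SS}, a small symmetric perturbation of size $\delta$ moves a unit
eigenvector with gap $g$ by $O(\delta/g)$, up to sign. Here $g\ge\kappa^{-4}$.
The signs and the divisions by $t_i$ are stable because
$t_i=\sqrt{\omega_i}\ge\kappa^{-1/2}$. All other operations are polynomial maps
of bounded degree.
\end{proof}

\section{Learning General Gaussian Mixtures}\label{sc:learn}

The two algorithms combine as follows.

\begin{alg}\label{alg:main} (Learning from moments of order four.)
\begin{itemize}
\item[Input:] The number $r$, a tolerance $\eps$, and symmetric estimates of
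$M_1,\ldots,M_4$, for instance the sample averages
$\widehat M_j=\frac1N\sum_{n=1}^Ny_n^{\otimes j}$.
\item[Step 1.] Compute the corresponding cumulants
$\widehat K_1,\ldots,\widehat K_4$.
\item[Step 2.] Apply Algorithm~\ref{alg:scale} to $\widehat K_3$, with $k=r-1$, to
get $\widehat B$.
\item[Step 3.] Apply Algorithm~\ref{alg:dec} to $\widehat B$ and
$\widehat K_1,\ldots,\widehat K_4$.
\item[Output:] The parameters $(\hat\omega_i,\hat\mu_i,\widehat\Sigma_i)$,
$i\in[r]$.
\end{itemize}
\end{alg}

\begin{theorem}\label{thm:main}
There is an absolute constant $\alpha$ such that the following holds for every
$(p,\kappa)$-regular mixture.
\begin{itemize}
\item[(a)] Suppose $\|\widehat K_j-K_j\|\le\eps\le\kappa^{-\alpha\chi}$ for
$j\le4$. Then Algorithm~\ref{alg:main} runs in time polynomial in $d$ and
$\log(1/\eps)$. With probability at least $1-1/\kappa$, its error is at most
$\kappa^{\alpha\chi}\eps$.
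\item[(b)] For $0<\delta<1$, from $N=\kappa^{O(\chi)}/\delta^2$ samples it reaches
error $\delta$ with probability at least $1-2/\kappa$, in time polynomial in $d$
and $N$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Lemma~\ref{lem:basic} and Theorem~\ref{thm:scale} give the running time and
the bound $\|\Pi_{\widehat B}-\Pi_B\|_2\le\kappa^{O(\chi)}\eps$. Rotating through
the principal angles gives an orthogonal matrix $R$ with
\[
RB=\widehat B,\qquad \|R-I\|_2\le\sqrt2\,\|\Pi_{\widehat B}-\Pi_B\|_2 .
\]
The mixture with parameters $(\omega_i,R\mu_i,R\Sigma_iR^T)$ is
$(p,\kappa)$-regular, and its mean space is exactly $\widehat B$. Its parameters
and cumulants are within $\kappa^{O(\chi)}\eps$ of the original ones. Apply
Lemma~\ref{lem:stab} to this mixture.

(b) For $j\le4$ we have
$\bE\|\widehat M_j-M_j\|^2\le\bE\|y\|^{2j}/N\le\kappa^{O(1)}/N$. By Markov's
inequality, with probability at least $1-1/\kappa$ all four moments, and hence
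all four cumulants, have error at most $\eps:=\kappa^{O(1)}/\sqrt N$. Now use (a)
with this tolerance.
\end{proof}

\begin{remark}\label{rem:gen}
Generic mixtures are nondegenerate when $3k+\sqrt{2k}\le d$. To see this, fix
affinely independent means. The $k$ matrices $\Pi(\Sigma_i-\Sigma_r)\Pi$ are
generic symmetric matrices of size $d-k$. The symmetric matrices of rank at most
$2k$ form a cone of codimension $\binom{d-3k+1}2\ge k$, and a generic subspace of
dimension $k$ meets this cone only at zero. Given exact moments, we may use
Theorem~\ref{thm:main}(a) with $p=\chi=2k+1$ and
$\eps=\delta\kappa^{-\alpha\chi}$. So every nondegenerate mixture is recovered to
error $\delta$ in time polynomial in $d$, $\log\kappa$ and $\log(1/\delta)$.
\end{remark}

Next we bound the condition number in the smoothed model of \cite{GHK}. Start
with arbitrary vectors $\mu_i$ and symmetric matrices $\Sigma_i$. Add independent
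$\cN(0,\rho^2)$ variables to all entries of the $\mu_i$ and to all entries of the
$\Sigma_i$ above the diagonal, and keep the matrices symmetric. The weights and
the diagonal entries may be chosen after the perturbation.

\begin{theorem}\label{thm:smooth}
Let $0<\eta<1/3$, $d\ge2/\eta^2$, $r\le(1/3-\eta)d$ and
$\kappa\ge\max(d,1/\rho)$. With probability at least $1-1/\kappa$ over the
perturbation, every resulting mixture that satisfies (i) of
Definition~\ref{def:reg} is $(p,\kappa^{O(1/\eta^2)})$-regular, where
$p:=2k+\lceil\eta d\rceil$. For such a mixture, Algorithm~\ref{alg:main} reaches
error $\delta$ from $\kappa^{O(1/\eta^3)}/\delta^2$ samples, with probability at
least $1-2/\kappa$.
\end{theorem}
\begin{proof}
Put $m:=d-k$ and $g:=m-p+1$. Then $g\ge2\eta d$ and $\chi\le1/\eta$, so the last
claim follows from the first and Theorem~\ref{thm:main}. Let $0<t<1$, and fix a
$t$-net of $\cC$ with at most $(3/t)^k$ points. We bound the probability that (i)
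holds while (ii) or (iii) fails with $t$ in place of $1/\kappa$.

If $\|\sum_ic_i\mu_i\|<t$ for some $c\in\cC$, then
$\|\sum_ic_i'\mu_i\|\le2\kappa^2t$ for a net point $c'$. For fixed $c'$ this vector
is Gaussian with covariance $\rho^2I_d$. So the probability is at most
\begin{equation}\label{eq:p1}
(3/t)^k(2\kappa^3t)^d\le(6\kappa^3t^{2/3})^d .
\end{equation}

Now condition on the means, which fixes $B$. Write $X_c:=\sum_ic_i\Sigma_i$, and
suppose $\sigma_p(\Pi X_c\Pi)<t$. Then $\Pi X_c$ has spectral norm less than $t$
on some $g$-dimensional subspace of $B^\perp$. In fixed orthonormal coordinates
of $B^\perp$, this subspace has an $m\times g$ basis matrix $Z$ that contains
$I_g$ as a submatrix and has all entries in $[-1,1]$. (Normalize a $g\times g$
minor of largest absolute value and use Cramer's rule.) Round the other entries
toward zero to multiples of $t$, and round $c$ to the net. This gives one of at
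most $2^d(3/t)^{k+g(m-g)}$ pairs $(c',Z')$, and
\[
\|\Pi X_{c'}Z'\|\le td+2td\kappa^2\le3\kappa^3t .
\]
The least singular value of $Z'$ is at least one. So the same bound holds with
$Z'$ replaced by an orthonormal basis of its range $E$.

Fix $(c',Z')$. Let $\mathcal S$ be the space of symmetric matrices that are
supported on $B^\perp$ and whose diagonal block on $B^\perp\cap E^\perp$ is zero.
Its dimension is $n_0:=g(m-g)+\binom{g+1}2$. The bound above implies that the
projection of $X_{c'}$ onto $\mathcal S$ has norm at most $5\kappa^3t$. Choose a
subspace of $\mathcal S$ of dimension $n_0-d$ that consists of matrices with zero
diagonal in the original coordinates. The projection of $X_{c'}$ onto this
subspace does not depend on the chosen diagonal entries. It is Gaussian with
covariance $2\rho^2I$, so it is that small with probability at most
$(5\kappa^4t)^{n_0-d}$. The union bound gives
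\begin{equation}\label{eq:p2}
2^d(3/t)^{k+g(m-g)}(5\kappa^4t)^{n_0-d}
\le\kappa^{O(d^2)}\,t^{\binom{g+1}2-k-d}\le\kappa^{O(d^2)}\,t^{\eta^2d^2}.
\end{equation}
For a suitable $t=\kappa^{-O(1/\eta^2)}$, both \eqref{eq:p1} and \eqref{eq:p2} are
below $1/(2\kappa)$.
\end{proof}

The condition on the means can be removed by exponential reweighting of the
samples, a device related to Fourier PCA \cite{GVX}. The next result uses four
moments of the reweighted distribution. It covers, for instance, mixtures whose
means all coincide.

\begin{theorem}\label{thm:tilt}
Let $\kappa\ge d\ge5k$. Suppose a mixture satisfies (i) of
Definition~\ref{def:reg}, and $\sigma_{5k}(\sum_ic_i\Sigma_i)\ge1/\kappa$ for all
$c\in\cC$. Then it can be learned to error $\delta$ from $\kappa^{O(1)}/\delta^2$
samples, in polynomial time, with probability at least $1-4/\kappa$.
\end{theorem}
\begin{proof}
Draw $v\sim\cN(0,\kappa^{-4}I_d)$. With probability at least $1-1/\kappa$ we have
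$\|v\|\le1/\kappa$. Multiply the density of $y$ by $e^{v^Ty}$ and normalize. The
result is a Gaussian mixture with the same covariance matrices, and with
\begin{equation}\label{eq:tilt}
\mu_i'=\mu_i+\Sigma_iv,\qquad
\omega_i'\propto\omega_i\exp(\mu_i^Tv+\tfrac12v^T\Sigma_iv).
\end{equation}
The exponents lie in $[-2,2]$, so (i) holds with $\kappa^{O(1)}$. By
\eqref{eq:compress}, (iii) holds with $p=3k$.

For fixed $c\in\cC$, consider the coordinates of $\sum_ic_i\mu_i'$ along $5k$
leading singular vectors of $\sum_ic_i\Sigma_i$. They are independent normal
variables with standard deviations at least $\kappa^{-3}$. The net argument for
\eqref{eq:p1}, with $t=\kappa^{-8}$, shows that $\|v\|\le1/\kappa$ and
$\min_{c\in\cC}\|\sum_ic_i\mu_i'\|<t$ hold together with probability at most
$(3/t)^k(3\kappa^5t)^{5k}\le1/\kappa$.

Outside these two events the new mixture is $(3k,\kappa^{O(1)})$-regular, and
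$\chi=3$. Its moments are $\bE[e^{v^Ty}y^{\otimes j}]/\bE[e^{v^Ty}]$. The
denominator is at least $e^{-2}$, and both integrands have second moment
$\kappa^{O(1)}$. So sample averages estimate these moments as in the proof of
Theorem~\ref{thm:main}(b). Apply Algorithm~\ref{alg:main} and invert
\eqref{eq:tilt}.
\end{proof}

\section{The Limits of Orders Three and Four}\label{sc:limit}

The failure of order three is known in the generic sense \cite{ARS}. It also has
a short direct proof.

\begin{prop}\label{prop:three}
A mixture with two distinct means shares $M_1,M_2,M_3$ with infinitely many other
mixtures of $r$ components.
\end{prop}
\begin{proof}
Translate so that $M_1=0$, and keep the weights. For $t$ near $1$, put
$\ell_i':=t\ell_i$ and $s_i':=s_i/t+\frac23(t^2-1/t)\ell_i^2+f$. Here the
quadratic form $f$ is chosen so that $M_2$ is unchanged. By \eqref{eq:mom}, $M_1$
and $M_3$ are unchanged too. As $t\to1$ we have $f\to0$, so the covariance
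matrices stay positive definite.
\end{proof}

At order four there is a symmetry. Put $q_i:=\omega_i^{1/2}s_i$ and
$m_i:=\omega_i^{1/4}\ell_i$, and let $q$ be the column vector of the $q_i$. Then
\begin{equation}\label{eq:qm}
M_2=\sum_i\omega_i^{1/2}q_i,\quad
M_3=\sum_i\omega_i^{1/4}(3m_iq_i-2m_i^3),\quad
M_4=\sum_i(3q_i^2-2m_i^4).
\end{equation}
Let $Y$ be the $r\times(d+1)$ matrix with rows $\sqrt{\omega_i}\,(1,\mu_i^T)$.
Keep the weights and means, and make the substitution
\begin{equation}\label{eq:sym}
q\mapsto Uq,\qquad U^TU=I_r,\quad UY=Y .
\end{equation}
By \eqref{eq:qm}, this does not change $M_1,\ldots,M_4$. We will show that there
is generically no other ambiguity. In the next lemma the coefficients are
complex, and generic means outside a proper algebraic subset.

\begin{lemma}\label{lem:syz}
Let $n\ge6$ and $r\le\binom{n+1}2$. Let $q_1,\ldots,q_r$ be generic quadratic
forms and $m_1,\ldots,m_r$ generic linear forms in at least $3n$ variables. For
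scalars $\lambda_i$, linear forms $h_i$ and quadratic forms $f_i$:
\begin{itemize}
\item[(a)] if $\sum_i(q_ih_i+\lambda_im_i^3)=0$, then $h=0$ and $\lambda=0$;
\item[(b)] if $\sum_i(q_if_i+m_i^3h_i)=0$, then $h=0$ and $f=Aq$ for a
skew-symmetric matrix $A$.
\end{itemize}
\end{lemma}
\begin{proof}
When the $q_i$ are linearly independent, the solutions listed in (b) form a space
of dimension $\binom r2$. Kernel dimension is upper semicontinuous, so one
example with independent $q_i$ suffices.

Split the variables into three blocks of size at least $n$. Take
$q_i=q_i^{(1)}+q_i^{(2)}+q_i^{(3)}$, where for each $t$ the forms
$q_1^{(t)},\ldots,q_r^{(t)}$ are linearly independent and involve only block $t$.
Take generic $m_i$ in the first block, which has size $n_1\ge6$. The
Alexander--Hirschowitz theorem \cite{AH} says that, for $n_1\ge6$ variables and
$rn_1\le\binom{n_1+3}4$, the relation $\sum_im_i^3h_i=0$ in these variables forces
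$h=0$. The inequality holds because $(n_1+2)(n_1+3)\ge12n_1$. In particular the
$m_i^3$ are linearly independent, so the conclusion extends to linear forms $h_i$
in all variables.

Grade polynomials by their degrees in the three blocks. The terms containing
$m_i^3$ have degree at least three in the first block. In (a), the multidegree
$(2,1,0)$ and its permutations give $h=0$, and then $\lambda=0$. In (b), the
multidegree $(2,1,1)$ and its permutations show that no $f_i$ has a term mixing
two blocks. So $f_i=\sum_tf_i^{(t)}$. The multidegree $(2,2,0)$ and its
permutations give
\[
\sum_i\big(q_i^{(s)}f_i^{(t)}+q_i^{(t)}f_i^{(s)}\big)=0,\qquad s\ne t .
\]
By linear independence, $f^{(t)}=A_tq^{(t)}$ with $A_t=-A_s^T$ for all $s\ne t$.
There are three blocks, so $A_1=A_2=A_3$ is skew-symmetric. Then
$\sum_iq_if_i=0$, and hence $h=0$.
\end{proof}

The proof of the next theorem uses the tangent space method for identifiability,
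as in \cite{CO}.

\begin{theorem}\label{thm:sharp}
Let $d\ge22$.
\begin{itemize}
\item[(a)] Let $r\le d(d-3)/18$. Fix any weights, and take generic means and
covariance matrices. Then every mixture with at most $r$ components and the same
$M_1,\ldots,M_4$ has the same weights and means, and arises by a substitution
\eqref{eq:sym}.
\item[(b)] A generic mixture of $r$ components is determined by
$M_1,\ldots,M_4$, among mixtures with at most $r$ components, if and only if
$r\le d+1$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) For fixed weights, $(\mu,\Sigma)\mapsto(m,q)$ is an invertible polynomial
change of variables. So we may assume that $(q,m)$ avoids any given proper complex
algebraic subset. With $n=\lfloor(d-1)/3\rfloor$ we have $r\le\binom{n+1}2$. Thus
Lemma~\ref{lem:syz} applies to $(q,m)$ and to its restriction to $x_d=0$.

Let $J$ be the ideal generated by the $q_i$ and the $m_i^3$. Let $\mathcal X$ be
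the Zariski closure of the image of $\Psi(q,m):=\sum_i(3q_i^2-2m_i^4)$. By generic
smoothness, the tangent space of $\mathcal X$ at $M_4$ is the image of the
differential of $\Psi$ at $(q,m)$. This image is the degree four part of $J$. Let
$(q',m')$ come from a second mixture with the same moments, padded with zero forms
if it has fewer components. The differential at $(q',m')$ maps into the same
tangent space. Hence $x_d^2q_j'\in J$ and $x_d(m_j')^3\in J$ for every $j$.

We claim that $x_df\in J$ implies $f\in J$ for forms $f$ of degree two or three.
Express $x_df$ in the generators and set $x_d=0$. By Lemma~\ref{lem:syz}, all
coefficients are divisible by $x_d$, after subtracting a relation $q^TAq=0$ in
degree four. Division by $x_d$ proves the claim. Consequently $q'=Uq$ for a real
matrix $U$, and each $l:=m_j'$ satisfies an equation
\begin{equation}\label{eq:cube}
l^3-\sum_i\lambda_im_i^3=\sum_iq_ih_i .
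\end{equation}

For generic $(q,m)$, every solution of \eqref{eq:cube} has $h=0$. Indeed, fix $m$
and an integer $s\ge1$. The triples $(l,\lambda,h)$ in which the $h_i$ span a space
of dimension $s$ form a variety of dimension $d+r+s(d+r-s)<2s(d+r)$. For each
triple, the set of $q$ satisfying \eqref{eq:cube} is empty or is an affine
subspace of codimension
\[
\binom{d+2}3-\binom{d-s+2}3\ge\frac{s(d+1)(d+2)}6\ge2s(d+r).
\]
The first inequality is concavity in $s\in[0,d]$. The second uses $d\ge22$ and the
bound on $r$. So the pairs $(q,m)$ that admit a solution with $h\neq0$ lie in a
proper algebraic subset.

Thus $l^3=\sum_i\lambda_im_i^3$. Differentiate along a vector $v$ with $l(v)=0$.
The generic squares $m_i^2$ are linearly independent, so $\lambda_im_i(v)=0$ for
every $i$. Hence $l$ is a multiple of some $m_i$. Write $m_j'=t_jm_{\pi(j)}$ with
real $t_j$. Equality of the fourth moments now reads
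\[
3q^T(U^TU-I)q=2\sum_i\Big(\sum_{\pi(j)=i}t_j^4-1\Big)m_i^4 .
\]
By Lemma~\ref{lem:syz}(b), each coefficient on the right is zero, and the
symmetric matrix $U^TU-I$ is skew-symmetric. So $U$ is orthogonal and $\pi$ is a
bijection. After relabeling, $m_i'=t_im_i$ with $t_i=\pm1$.

Next compare the third moments in \eqref{eq:qm}, using Lemma~\ref{lem:syz}(a). The
coefficient of $m_i^3$ gives $(\omega_i')^{1/4}t_i^3=\omega_i^{1/4}$. So $t_i=1$,
$\omega_i'=\omega_i$ and $\mu_i'=\mu_i$. The coefficients of $q_j$ in $M_3$ and
$M_2$ give
\[
\sum_iU_{ij}\sqrt{\omega_i}\,\mu_i=\sqrt{\omega_j}\,\mu_j,\qquad
\sum_iU_{ij}\sqrt{\omega_i}=\sqrt{\omega_j}.
\]
This says $U^TY=Y$, which proves (a).

(b) For $d\ge22$ we have $d+1\le d(d-3)/18$. If $r\le d+1$, then $Y$ generically has
rank $r$. So $U=I$, and (a) gives uniqueness.

If $r\ge d+2$, choose a unit vector $w$ with $w^TY=0$, and put $U=I-2ww^T$. For
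generic parameters the means are distinct and $Uq\neq q$, so \eqref{eq:sym} gives
different parameters. Adding $\lambda I$ to all the $\Sigma_i$ adds $\lambda I$ to
all the new covariance matrices, because $U$ fixes the first column of $Y$. For
large $\lambda$ both families are positive definite. These conditions persist
under small changes of the parameters, so uniqueness fails on a nonempty open set.
\end{proof}

\begin{remark}
For $d+3\le r\le d(d-3)/18$, the weights and means are still determined, while the
covariance matrices move under the orthogonal group of $\re^{r-d-1}$. The generic
fiber of the moment map thus has dimension $\binom{r-d-1}2$. This explains, in that
range, the pattern of fourth order defects found by computation in \cite{ARS}.
\end{remark}

\section{Conclusions and Future Work}\label{sc:con}

Passing from diagonal to arbitrary covariance matrices costs exactly one more
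order of moments. For $d\ge22$, order four determines generic mixtures with up to
$d+1$ components. Algorithm~\ref{alg:main} recovers about $d/3$ components in
polynomial time, and it is stable under the rank condition of
Definition~\ref{def:reg}. The exponents in our bounds have not been optimized, and
the algorithm has not been tested numerically.

Condition \eqref{eq:nondeg} forces $3(r-1)<d$. We do not know whether generic
mixtures with $d/3<r\le d+1$ can be recovered efficiently from four moments. By
Theorem~\ref{thm:sharp}, the weights and means remain identifiable for
quadratically many components, and an efficient method for computing them in that
range is also open.

\begin{thebibliography}{99}

\bibitem{AH} J.~Alexander and A.~Hirschowitz,
Polynomial interpolation in several variables,
\emph{J. Algebraic Geom.} 4 (1995), 201--222.

\bibitem{ARS} C.~Am\'endola, K.~Ranestad and B.~Sturmfels,
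Algebraic identifiability of Gaussian mixtures,
\emph{Int. Math. Res. Not.} (2018); arXiv:1612.01129.

\bibitem{BHKX} M.~Bafna, J.-T.~Hsieh, P.~K.~Kothari and J.~Xu,
Polynomial-time power-sum decomposition of polynomials,
\emph{FOCS} 2022; arXiv:2208.00122.

\bibitem{BS} M.~Belkin and K.~Sinha,
Polynomial learning of distribution families,
\emph{FOCS} 2010; arXiv:1004.4864.

\bibitem{BCMV} A.~Bhaskara, M.~Charikar, A.~Moitra and A.~Vijayaraghavan,
Smoothed analysis of tensor decompositions,
\emph{STOC} 2014; arXiv:1311.3651.

\bibitem{BEGSSV} A.~Bhaskara, E.~Evert, A.~Guo, T.~Sinha, V.~Srinivas and
A.~Vijayaraghavan, New tools for smoothed analysis: least singular value bounds
for random matrices with dependent entries, arXiv:2405.01517, corrected version.

\bibitem{BCCGNSU} J.~Blasiak, T.~Church, H.~Cohn, J.~A.~Grochow, E.~Naslund,
W.~F.~Sawin and C.~Umans, On cap sets and the group-theoretic approach to matrix
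multiplication, \emph{Discrete Analysis} 2017:3.

\bibitem{BGOWW} P.~B\"urgisser, A.~Garg, R.~Oliveira, M.~Walter and A.~Wigderson,
Alternating minimization, scaling algorithms, and the null-cone problem from
invariant theory, \emph{ITCS} 2018.

\bibitem{CGKMS} P.~Chandra, A.~Garg, N.~Kayal, K.~Mittal and T.~Sinha,
Learning arithmetic formulas in the presence of noise: a general framework and
applications to unsupervised learning, \emph{ITCS} 2024.

\bibitem{CO} L.~Chiantini and G.~Ottaviani,
On generic identifiability of 3-tensors of small rank,
\emph{SIAM J. Matrix Anal. Appl.} 33 (2012), 1018--1037.

\bibitem{FSG} C.~Franks, T.~Soma and M.~X.~Goemans,
Shrunk subspaces via operator Sinkhorn iteration, \emph{SODA} 2023.

\bibitem{GKS} A.~Garg, N.~Kayal and C.~Saha,
Learning sums of powers of low-degree polynomials in the non-degenerate case,
\emph{FOCS} 2020; arXiv:2004.06898.

\bibitem{GHK} R.~Ge, Q.~Huang and S.~M.~Kakade,
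Learning mixtures of Gaussians in high dimensions,
\emph{STOC} 2015; arXiv:1503.00424.

\bibitem{GVX} N.~Goyal, S.~Vempala and Y.~Xiao,
Fourier PCA and robust tensor decomposition, \emph{STOC} 2014.

\bibitem{GNY} B.~Guo, J.~Nie and Z.~Yang,
Learning diagonal Gaussian mixture models and incomplete tensor decompositions,
arXiv:2102.04500.

\bibitem{GNY2} B.~Guo, J.~Nie and Z.~Yang,
Diagonal Gaussian mixture models and higher order tensor decompositions,
arXiv:2401.01337.

\bibitem{HM} M.~Hardt and A.~Moitra,
Algorithms and hardness for robust subspace recovery, \emph{COLT} 2013.

\bibitem{HK} D.~Hsu and S.~M.~Kakade,
Learning mixtures of spherical Gaussians: moment methods and spectral
decompositions, \emph{ITCS} 2013.

\bibitem{MV} A.~Moitra and G.~Valiant,
Settling the polynomial learnability of mixtures of Gaussians,
\emph{FOCS} 2010; arXiv:1004.4223.

\bibitem{Nie} J.~Nie,
Generating polynomials and symmetric tensor decompositions,
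\emph{Found. Comput. Math.} 17 (2017), 423--465.

\bibitem{Pea} K.~Pearson,
Contributions to the mathematical theory of evolution,
\emph{Philos. Trans. Roy. Soc. London A} 185 (1894), 71--110.

\bibitem{SS} G.~W.~Stewart and J.-G.~Sun,
\emph{Matrix Perturbation Theory}, Academic Press, 1990.

\bibitem{TB} A.~Taveira Blomenhofer,
Gaussian mixture identifiability from degree 6 moments, arXiv:2307.03850.

\end{thebibliography}

\end{document}
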